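\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}

\title{Separating interaction from inhomogeneity\\ in spatial point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we estimate the clustering or repulsion parameter of a spatial point process from a single pattern whose intensity function is unknown and rough. Under second-order assumptions alone, the parametric rate requires an intensity of H\"older smoothness $d/4$ in dimension $d$. We show that this threshold disappears for broad classes of Neyman--Scott and determinantal point processes. For every positive H\"older exponent, we construct an estimator that converges at the parametric rate and is asymptotically normal after studentization. It is based on high-order differences of counts of tuples, and it never estimates the intensity. For the Thomas process and the Gaussian determinantal process, we remove smoothness altogether. If the intensity is merely measurable, with local oscillation at most a small constant $\eps$, then the parameter can be estimated on a window of volume $N$ at the rate $N^{-1/2+C/\log(1/\eps)}$. For log-Gaussian Cox processes, no polynomial rate is possible in the same setting.

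\vspace{0.5em}
\noindent{\it Keywords and phrases:} Bartlett's ambiguity, cluster expansion, determinantal point processes, inhomogeneous point processes, Neyman--Scott processes, semiparametric estimation.
\end{abstract}

\section{Introduction}

Point patterns in ecology, epidemiology and microscopy reflect both an uneven environment and interaction between events. The usual model describes the former by an intensity function and the latter by translation invariant correlation functions (Baddeley et al.\ (2000), van Lieshout (2011)). Telling the two apart is an old problem. In the paper that introduced the spectrum of a planar point process, Bartlett (1964) observed that a cluster process can have exactly the law of a Poisson process in a random environment.

Existing inferential theory therefore relies on extra information about the intensity. Waagepetersen and Guan (2009) and Lavancier et al.\ (2021) take it to be parametric. Diggle et al.\ (2007) and Guan et al.\ (2008) use a second pattern as a control. In the frequency domain, Yang and Guan (2024) developed Whittle inference for stationary processes. They also introduced a Fourier transform reweighted by the true intensity, and left much of the inhomogeneous theory open. Ding et al.\ (2025) estimate a pseudo-spectrum, again under a parametric intensity. Without such information, one commonly plugs in a kernel estimate of the intensity, which can cause severe bias; see Shaw et al.\ (2021) for an analysis and for improved estimators.

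The obstacle is not the choice of smoother. An intensity that fluctuates by $\eps$ within the range of interaction can imitate a change of order $\eps^2$ in the pair correlation function. If the intensity is an $s$-H\"older function stretched over a window $D_n\subset\R^d$, as in the framework of Yang and Guan (2024), then $\eps^2$ is of order $|D_n|^{-2s/d}$. This exceeds the sampling error $|D_n|^{-1/2}$ when $s<d/4$. The same threshold is known for variance estimation in regression (Cai et al.\ (2009)). In Section \ref{sec:lgcp}, we verify that no estimator overcomes it for log-Gaussian Cox processes.

In this article, we show that two other standard model classes have no such threshold. In Section \ref{sec:model}, we introduce estimating functions based on $m$-tuples of points whose bias is at most $\eps^m$. The difficulty is to show that they still carry information about the parameter. In Section \ref{sec:main}, we prove this under a growth condition on the correlation functions. We obtain the rate $|D_n|^{-1/2}$ and valid confidence regions for \emph{every} $s>0$. In Section \ref{sec:ex}, we verify the condition for Neyman--Scott and determinantal processes. In Section \ref{sec:rough}, we let $m$ grow like $\log|D_n|$. For the Thomas process and the Gaussian determinantal process, this gives rates arbitrarily close to $|D_n|^{-1/2}$ even if the intensity keeps fluctuating, with small but fixed amplitude, on the scale of the interaction itself. To our knowledge, no results of either kind were previously available.

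Several ideas have precedents elsewhere. Non-Gaussianity is known to resolve confounding in errors-in-variables models (Reiers\o l (1950)). The closest analogue we know is in partially linear regression, where Mackey et al.\ (2018) and Jin et al.\ (2025) obtain estimating equations with higher-order insensitivity to a nuisance function when the treatment noise is non-Gaussian. Here the corresponding role is played by the failure of the superposition formula of Kirkwood (1935). For tuples of growing size, we use the cluster expansion of Koteck\'y and Preiss (1986) and a renewal decomposition of Ornstein--Zernike type (cf.\ Campanino et al.\ (2003)).

Lastly, all proofs are collected in the Appendix.

\section{Difference statistics for inhomogeneous point processes}\label{sec:model}

\subsection{Preliminaries}

We write $|S|$ for the cardinality of a finite set or the volume of a region, $\|\cdot\|$ for the Euclidean norm, and $\nabla$ for differentiation in the parameter. The window is $D_n=[-A/2,A/2]^d$ with $A=A(n)\to\infty$. The parameter space $\Theta\subset\R^p$ is compact and convex with nonempty interior. Fix $0<\lambda_-<\lambda_+<\bar\lambda$.

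For $\theta\in\Theta$, let $Y_\theta$ be a simple stationary point process with intensity $\bar\lambda$ and $m$th-order intensity functions $\bar\lambda^mg_\theta(x_1,\dots,x_m)$. We regard $g_\theta$ as a function of finite sets, equal to one on the empty set and on singletons. The normalized cumulant intensities $u_\theta$ are defined by
\begin{equation}\label{eq:gu}
g_\theta(S)=\sum_{\pi}\prod_{B\in\pi}u_\theta(B),
\end{equation}
where $\pi$ runs over the partitions of $S$.

Let $\lambda:D_n\to[\lambda_-,\lambda_+]$ be an unknown measurable function, which may depend on $n$. We observe the process $X$ obtained by retaining each $x\in Y_{\theta_0}\cap D_n$ independently with probability $\lambda(x)/\bar\lambda$. Its intensity functions are
\[
\lambda^{\otimes}(x)g_{\theta_0}(x),\qquad \lambda^{\otimes}(x)=\lambda(x_1)\cdots\lambda(x_m),\quad x=(x_1,\dots,x_m).
\]
This is the usual construction of inhomogeneous Cox and determinantal models.

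We consider two classes of such intensities. For $s\in(0,1]$, $\eps>0$ and a fixed $H>0$, let
\begin{align*}
\mathcal H_n(s)&=\{\lambda:\ |\lambda(x)-\lambda(y)|\le H(\|x-y\|/A)^s\text{ for all }x,y\},\\
\mathcal O_n(\eps)&=\{\lambda:\ |\lambda(x)-\lambda(y)|\le\eps\text{ whenever }\|x-y\|\le(\log|D_n|)^3\}.
\end{align*}
The first consists of H\"older functions of $x/A$. Members of the second need not be continuous anywhere.

\subsection{The statistic and its bias}

\begin{definition}
A design of order $m\ge2$ consists of $Q_1=\{0\}$, closed cubes $Q_2,\dots,Q_m$, and shifts $h_1,\dots,h_m\in\R^d$, such that the $2m$ sets $Q_i$ and $Q_i+h_i$ are pairwise disjoint.
\end{definition}

Let $Q=Q_1\times\dots\times Q_m$ and $|Q|=\prod_{i\ge2}|Q_i|$. For $x\in Q$ and $\sigma\in\{0,1\}^m$, put $x^\sigma=(x_i+\sigma_ih_i)_{i\le m}$ and $|\sigma|=\sum_i\sigma_i$. The averaged mixed difference of a function $F$ is
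\[
\langle F\rangle=\frac1{|Q|}\int_Q\sum_\sigma(-1)^{|\sigma|}F(x^\sigma)\,dx_2\cdots dx_m .
\]
Suppose that $[-R,R]^d$ contains the $2m$ sets, and let $D_n^-=[-A/2+R,A/2-R]^d$. The \emph{difference statistic} of the design is
\begin{equation}\label{eq:U}
U(\theta)=\frac1{|D_n^-||Q|}\sum_\sigma(-1)^{|\sigma|}
\sum_{\substack{(t,x)\in D_n^-\times Q\\ t+x^\sigma\in X^m}}\frac1{g_\theta(x^\sigma)},
\end{equation}
where $t$ is added to every component of $x^\sigma$. The inner sum is a weighted count of the $m$-tuples in $X$ that have a prescribed shape. By Campbell's formula,
\begin{equation}\label{eq:mean}
\Ex U(\theta)=\frac1{|D_n^-|}\int_{D_n^-}\big\langle\lambda^\otimes(t+\cdot)\,g_{\theta_0}/g_\theta\big\rangle\,dt .
\end{equation}
At $\theta=\theta_0$, the sum over $\sigma$ factors as $\prod_{i}\{\lambda(t+x_i)-\lambda(t+x_i+h_i)\}$. Therefore, if $\lambda$ oscillates by at most $\eps$ on cubes of side $2R$, then
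\begin{equation}\label{eq:bias}
|\Ex U(\theta_0)|\le\eps^m .
\end{equation}

In the frequency domain, the mixed difference is the multiplier $\prod_{j\le m}(1-e^{i\omega_j^\top h_j})$, which vanishes whenever one of the $m$ frequencies is zero. Thus (\ref{eq:U}) is a higher-order counterpart of leaving low frequencies out of the Whittle likelihood.

\section{Asymptotic properties of the estimator}\label{sec:main}

We require three assumptions. The first concerns regularity and weak dependence.

\begin{assumption}\label{as:reg}
For each $m\ge2$, the following hold.
\begin{itemize}
\item[(i)] For distinct $x_1,\dots,x_m$ and $\theta$ in a neighborhood of $\Theta$, $g_\theta(x)$ is positive and twice differentiable in $\theta$. It and these derivatives are continuous in $(\theta,x)$.
\item[(ii)] $\sup_{\theta\in\Theta}\int|u_\theta(0,x_2,\dots,x_m)|\,dx_2\cdots dx_m<\infty$.
\item[(iii)] For each $\theta\in\Theta$, $u_\theta(B)$ and $\nabla u_\theta(B)$ tend to zero as $\diam B\to\infty$ with $|B|=m$.
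\end{itemize}
\end{assumption}

The next assumption is the usual identifiability from the pair correlation function.

\begin{assumption}\label{as:id}
The map $\theta\mapsto g_\theta(0,\cdot)$ is injective on $\Theta$. Moreover, $a^\top\nabla g_\theta(0,\cdot)\not\equiv0$ for all $\theta\in\Theta$ and $a\in\R^p\setminus\{0\}$.
\end{assumption}

The last assumption says that the derivative of $\log g_\theta(S)$ grows more slowly than the number of pairs in a fine grid.

\begin{assumption}\label{as:gr}
For each $\theta\in\Theta$ and $R>0$, as $j\to\infty$,
\[
\max\big\{\|\nabla\log g_\theta(S)\|:\ S\subset j^{-1}\Z^d\cap[-R,R]^d\big\}=o(j^{2d}).
\]
\end{assumption}

Given finitely many designs, we use a common $R$, stack their statistics into a vector $U(\theta)$, and take a measurable minimizer
\begin{equation}\label{eq:est}
\widehat\theta_n\in\arg\min_{\theta\in\Theta}\|U(\theta)\|.
\end{equation}
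To estimate its variance, partition $D_n^-$ into congruent cubes $P$ with side of order $A^{1/2}$. Let $T_P(\theta)$ be the part of $|D_n^-|U(\theta)$ with $t\in P$, and put
\[
\widehat\Gamma=\nabla U(\widehat\theta_n),\qquad
\widehat\Sigma=\frac1{|D_n^-|}\sum_PT_P(\widehat\theta_n)T_P(\widehat\theta_n)^\top,\qquad
\widehat V=(\widehat\Gamma^\top\widehat\Gamma)^{-1}\widehat\Gamma^\top\widehat\Sigma\,\widehat\Gamma(\widehat\Gamma^\top\widehat\Gamma)^{-1}.
\]

\begin{theorem}[Parametric rate under arbitrarily low smoothness]\label{thm:main}
Fix an integer $k\ge2$. Suppose that Assumptions \ref{as:reg} and \ref{as:id} hold, and, if $k>2$, that Assumption \ref{as:gr} holds. Then there are finitely many designs, depending only on the model and on $k$, for which the following hold.
\begin{itemize}
\item[(i)] For every $s\in(0,1]$ and all large $n$,
\[
\sup_{\theta_0\in\Theta}\ \sup_{\lambda\in\mathcal H_n(s)}\Ex\|\widehat\theta_n-\theta_0\|\le C\big(|D_n|^{-1/2}+|D_n|^{-ks/d}\big).
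\]
\item[(ii)] If $ks>d/2$ and $\theta_0$ is interior to $\Theta$, then, along every sequence $\lambda_n\in\mathcal H_n(s)$,
\[
|D_n|^{1/2}\,\widehat V^{-1/2}(\widehat\theta_n-\theta_0)\stackrel{\mathcal D}{\to}\mathcal N(0,I_p).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Since $k$ is arbitrary, the parametric rate is attained for every $s>0$. Only a lower bound on $s$ needs to be known. By the delta method, the rate carries over to smooth functions of $\theta_0$, such as values of the pair correlation function.

\section{Examples of inhomogeneous point process models}\label{sec:ex}

Call a family of positive probability densities $q_\theta$ on $\R^d$ \emph{regular} if it has two properties. First, for $\theta$ in a neighborhood of $\Theta$, $q_\theta$ and its first two $\theta$-derivatives are jointly continuous and dominated by one bounded integrable function. Second, for each $\theta$ there are $C<\infty$ and $\beta\in(0,1)$ with
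\begin{equation}\label{eq:regular}
\|\nabla\log q_\theta\|\le C(1+|\log q_\theta|),\qquad\int q_\theta^{1-\beta}<\infty .
\end{equation}
Gaussian and multivariate Student densities are regular, also when the scale matrix and degrees of freedom are unknown.

\subsection{Example I: Neyman--Scott processes}

Let the parents be Poisson with intensity $\kappa=\kappa(\theta)>0$, a $C^2$ function of $\theta$. Given the parents, $X$ is Poisson with intensity $\lambda(x)\kappa^{-1}\sum_yq_\theta(x-y)$, the sum being over the parents. Then
\begin{equation}\label{eq:ns}
u_\theta(B)=\kappa^{1-|B|}\int\prod_{x\in B}q_\theta(x-y)\,dy .
\end{equation}

\begin{proposition}\label{pr:ns}
If $q_\theta$ is regular, then Assumptions \ref{as:reg} and \ref{as:gr} hold.
\end{proposition}
\begin{proof}See Appendix \ref{app:ns}.\end{proof}

The Fourier transform of $g_\theta(0,\cdot)-1$ is $\kappa^{-1}|\widehat q_\theta|^2$, where $\widehat q_\theta$ is the characteristic function of $q_\theta$. This gives Assumption \ref{as:id} for the Thomas and Cauchy cluster processes, parametrized by $\kappa$ and the scale. Theorem \ref{thm:main} therefore applies to them for every $k$.

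\subsection{Example II: Determinantal point processes}

Let $q_\theta$ be even with $(2\pi)^d\bar\lambda q_\theta\le1$, and let $K_\theta=\widehat q_\theta$. The determinantal process with kernel $\bar\lambda K_\theta$ exists (Lavancier et al.\ (2015)), and $g_\theta(S)=\det(K_\theta(x-y))_{x,y\in S}$. Its cumulant intensities are
\begin{equation}\label{eq:dpp}
u_\theta(B)=(-1)^{|B|-1}\sum_{\pi}\prod_{x\in B}K_\theta(x-\pi x),
\end{equation}
where $\pi$ runs over the permutations of $B$ that consist of one cycle.

\begin{proposition}\label{pr:dpp}
If $q_\theta$ is regular and $\sup_\theta\int|K_\theta|<\infty$, then Assumption \ref{as:reg} holds. If also $d\ge2$, then Assumption \ref{as:gr} holds.
\end{proposition}
\begin{proof}See Appendix \ref{app:dpp}.\end{proof}

This covers the Gaussian and Whittle--Mat\'ern kernels. For these, Assumption \ref{as:id} follows from $g_\theta(0,\cdot)=1-K_\theta^2$ and $K_\theta>0$.

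\subsection{Example III: Log-Gaussian Cox processes}\label{sec:lgcp}

Here $g_\theta(S)=\exp\sum_{\{x,y\}\subset S}R_\theta(x-y)$ for a covariance function $R_\theta$, and $u_\theta(B)$ is the sum over connected graphs on $B$ of $\prod_{\text{edges}}(e^{R_\theta}-1)$. Assumptions \ref{as:reg} and \ref{as:id} hold, for instance, for $R_\theta(x)=\theta_1e^{-\|x\|/\theta_2}$. However, $\log g_\theta$ is a sum over pairs, and Assumption \ref{as:gr} just fails. The following quantitative form of Bartlett's observation shows that the assumption cannot be dropped.

\begin{proposition}\label{pr:lgcp}
Let $R_\theta=\theta_1r$, where the correlation function $r$ may depend on the other coordinates of $\theta$. Suppose that $1-r(x)\le C\|x\|^{2\nu}$, $\nu\in(0,1]$, at some interior point of $\Theta$. Fix $s\in(0,\nu)$ and $\eps>0$. Then there is $c>0$ such that, for large $n$, every estimator $\widetilde\theta$ satisfies
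\[
\sup_{\theta_0,\ \lambda\in\mathcal H_n(s)}\Ex\|\widetilde\theta-\theta_0\|\ge\frac{c|D_n|^{-2s/d}}{\log|D_n|},\qquad
\sup_{\theta_0,\ \lambda\in\mathcal O_n(\eps)}\Ex\|\widetilde\theta-\theta_0\|\ge\frac c{\log|D_n|}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:lgcp}.\end{proof}

For $s\le d/4$, the first bound matches Theorem \ref{thm:main}(i) with $k=2$, up to the logarithm. In particular, for the exponential covariance in the plane, the parametric rate is attainable if and only if $s\ge1/2$.

\section{Parameter estimation without smoothness}\label{sec:rough}

Over $\mathcal H_n(s)$, the intensity becomes locally constant as the window grows. Over $\mathcal O_n(\eps)$ it does not, and the bound (\ref{eq:bias}) does not tend to zero for any fixed order. We now let the order grow. We treat two models, both used in the simulations of Yang and Guan (2024):
\begin{itemize}
\item the Thomas process, with $q_\theta$ the $\mathcal N(0,\varsigma^2I_d)$ density and $\theta=(\kappa,\varsigma^2)$ in a compact rectangle of $(0,\infty)^2$;
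\item the Gaussian determinantal process, with $K_\theta(x)=\exp(-\|x\|^2/\rho^2)$ and $\theta=\rho^2$ in a compact interval of $(0,\infty)$ on which $Y_\theta$ exists.
\end{itemize}

\begin{theorem}[Near-parametric rate for measurable intensities]\label{thm:rough}
For either model and any $d\ge1$, there are positive constants $\eps_0,C,n_0$ with the following property. For every $\eps\in(0,\eps_0]$ and $n\ge n_0$, there is an estimator $\widehat\theta_{n,\eps}$ such that
\[
\sup_{\theta_0\in\Theta}\ \sup_{\lambda\in\mathcal O_n(\eps)}\Ex\|\widehat\theta_{n,\eps}-\theta_0\|\le C\,|D_n|^{-1/2+C/\log(1/\eps)} .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:rough}.\end{proof}

Consequently, for each $\delta>0$, a single estimator has risk $O(|D_n|^{-1/2+\delta})$ whenever the intensity is a fixed continuous function of $x/A$, whatever its modulus of continuity. This remains true after adding an arbitrary measurable perturbation of sufficiently small supremum norm, as long as the intensity stays in $[\lambda_-,\lambda_+]$. The Thomas process is itself a Cox process, so its clusters can be read as inhomogeneity. Nevertheless, it is separated from the unknown intensity at a polynomial rate, which Proposition \ref{pr:lgcp} rules out in the log-Gaussian case.

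The estimator starts from (\ref{eq:est}) with $k=2$ and refines it with designs of orders $2,3,\dots$ whose points form a chain. The main step is to show that a chain of $m$ points has sensitivity at least $b^{-m}$ and noise at most $b^m|D_n|^{-1/2}$, for a constant $b$ that does not depend on $\eps$.

\section{Concluding remarks and possible extensions}

In this article, we have shown that the smoothness needed to separate interaction from inhomogeneity depends on the correlation functions beyond the second order. The gain has a price: unlike the Whittle likelihood, our method needs those functions to be correctly specified. The constants in our bounds may be large, and we make no claim about efficiency or finite sample performance. We do not know whether the exponent in Theorem \ref{thm:rough} is optimal, or whether a polynomial rate persists when the local oscillation is bounded but not small.

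\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baddeley, A., M\o ller, J. and Waagepetersen, R. (2000). Non- and semi-parametric estimation of interaction in inhomogeneous point patterns. \emph{Stat. Neerl.} 54, 329--350.
\item Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. \emph{Biometrika} 51, 299--311.
\item Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. \emph{J. Multivariate Anal.} 100, 126--136.
\item Campanino, M., Ioffe, D. and Velenik, Y. (2003). Ornstein--Zernike theory for finite range Ising models above $T_c$. \emph{Probab. Theory Related Fields} 125, 305--349.
\item Diggle, P. J., G\'omez-Rubio, V., Brown, P. E., Chetwynd, A. G. and Gooding, S. (2007). Second-order analysis of inhomogeneous spatial point processes using case-control data. \emph{Biometrics} 63, 550--557.
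\item Ding, Q.-W., Yang, J. and Shin, J. (2025). Pseudo-spectra of multivariate inhomogeneous spatial point processes. arXiv:2502.09948.
\item Friedli, S. and Velenik, Y. (2017). \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press.
\item Guan, Y., Waagepetersen, R. and Beale, C. M. (2008). Second-order analysis of inhomogeneous spatial point processes with proportional intensity functions. \emph{J. Amer. Statist. Assoc.} 103, 769--777.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv preprint.
\item Kirkwood, J. G. (1935). Statistical mechanics of fluid mixtures. \emph{J. Chem. Phys.} 3, 300--313.
\item Koteck\'y, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103, 491--498.
\item Lavancier, F., M\o ller, J. and Rubak, E. (2015). Determinantal point process models and statistical inference. \emph{J. R. Stat. Soc. B} 77, 853--877.
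\item Lavancier, F., Poinas, A. and Waagepetersen, R. (2021). Adaptive estimating function inference for nonstationary determinantal point processes. \emph{Scand. J. Stat.} 48, 87--107.
\item Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.} 4, 319--329.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th International Conference on Machine Learning}.
\item Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\item Shaw, T., M\o ller, J. and Waagepetersen, R. (2021). Globally intensity-reweighted estimators for $K$- and pair correlation functions. \emph{Aust. N. Z. J. Stat.} 63, 93--118.
\item van Lieshout, M. N. M. (2011). A $J$-function for inhomogeneous point processes. \emph{Stat. Neerl.} 65, 183--201.
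\item Waagepetersen, R. and Guan, Y. (2009). Two-step estimation for inhomogeneous spatial point processes. \emph{J. R. Stat. Soc. B} 71, 685--702.
\item Yang, J. and Guan, Y. (2024). Fourier analysis of spatial point processes. arXiv:2401.06403.
\end{list}}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout the Appendix, $N=|D_n|$, $e_1$ is the first coordinate vector, and $c,C$ are positive constants that may change between lines.

\subsection{Choice of the designs}

For a function $F$ of finite sets, let $\mathcal MF(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}F(T)$, so that $F(S)=\sum_{T\subset S}\mathcal MF(T)$.

\begin{lemma}\label{le:span}
Under the assumptions of Theorem \ref{thm:main}, for each $\theta\in\Theta$ the vectors $\mathcal M\nabla\log g_\theta(S)$ with $|S|\ge k$ span $\R^p$.
\end{lemma}
\begin{proof}
Suppose that $a\ne0$ is orthogonal to all of them. Put $F=a^\top\nabla\log g_\theta$ and $v=\mathcal MF$. By Assumption \ref{as:id}, $v$ does not vanish identically on pairs, which settles the case $k=2$.

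For $k>2$, let $r\in[2,k-1]$ be the largest cardinality on which $v\not\equiv0$. By continuity, after possibly replacing $a$ by $-a$, there are disjoint balls $B_1,\dots,B_r$ with $v\ge c$ on $B_1\times\dots\times B_r$. Let $S_i=B_i\cap j^{-1}\Z^d$. By inclusion--exclusion,
\[
\sum_{I\subset\{1,\dots,r\}}(-1)^{r-|I|}F\Big(\bigcup_{i\in I}S_i\Big)=\sum_Tv(T),
\]
where $T$ runs over the subsets of $\bigcup_iS_i$ that meet every $S_i$. By the maximality of $r$, only sets with exactly one point in each $S_i$ contribute. The right side is thus at least $cj^{rd}\ge cj^{2d}$ for large $j$. The left side is $o(j^{2d})$ by Assumption \ref{as:gr}, a contradiction.
\end{proof}

For a collection of designs, let $G(\theta,\theta')$ be the vector of the values $\langle g_{\theta'}/g_\theta\rangle$. Note that $G(\theta,\theta)=0$.

\begin{lemma}\label{le:design}
There are finitely many designs, all of order at least $k$, such that
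\begin{equation}\label{eq:sep}
\|G(\theta,\theta')\|\ge c\|\theta-\theta'\|,\qquad\theta,\theta'\in\Theta .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:gu}) and Assumption \ref{as:reg}(iii), when fixed groups of points move apart, $g_\theta$ becomes multiplicative and $\nabla\log g_\theta$ becomes additive over the groups. Let $S=\{x_1,\dots,x_m\}$, translated so that $x_1=0$. Take $h_i=iLe_1$ with $L$ large, and then take small cubes $Q_i$ around $x_i$. For $F=\nabla\log g_\theta$ or $F=g_{\theta'}/g_\theta$, this makes $\langle F\rangle$ arbitrarily close to $\mathcal MF(S)$.

Fix $\theta^*\in\Theta$. By Lemma \ref{le:span}, there are $p$ designs of order at least $k$ whose vectors $\langle\nabla\log g_{\theta^*}\rangle$ are linearly independent. Up to sign, these vectors are the rows of $\nabla_\theta G$ at $(\theta^*,\theta^*)$. Hence these designs give (\ref{eq:sep}) near $(\theta^*,\theta^*)$.

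Next, fix $\theta\ne\theta'$, and choose a pair of points on which $g_{\theta'}/g_\theta=\gamma\ne1$. If $S$ consists of $k$ distant translates of this pair, then $\mathcal M(g_{\theta'}/g_\theta)(S)$ is close to $(\gamma-1)^k\ne0$. So one design of order $2k$ gives (\ref{eq:sep}) near $(\theta,\theta')$. Finitely many of these neighborhoods cover $\Theta^2$, and we take all the corresponding designs.
\end{proof}

For each design, let $\psi$ be the symmetrization of the function
\[
y\mapsto|Q|^{-1}\sum_\sigma(-1)^{|\sigma|}\mathbf 1\{y=t+x^\sigma\text{ for some }t\in\R^d,\ x\in Q\}.
\]
For symmetric translation invariant $F$, we have $\langle F\rangle=\int(\psi F)(0,y_2,\dots,y_m)\,dy_2\cdots dy_m$. A linear relation among the functions $\psi$ of one order therefore implies the same relation among the components of $G$. By discarding designs, we may keep (\ref{eq:sep}) and assume that the functions $\psi(0,\cdot)$ of each order are linearly independent in $L^2$. These are the designs of the theorem.

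\subsection{Bounds for the cumulants}

\begin{lemma}\label{le:cum}
Fix $q\ge2$, $m_1,\dots,m_q$ and $R'$. For $l\le q$, let $\xi_l=\sum_{y\in X^{m_l}}f_l(y)$, where $|f_l|\le1$ and $f_l$ is supported in $(z_l+[-R',R']^d)^{m_l}$ with $z_l\in\Z^d$. Then
\[
|\mathrm{cum}(\xi_1,\dots,\xi_q)|\le\chi(z_2-z_1,\dots,z_q-z_1),
\]
where $\chi$ does not depend on $n$, $\lambda$ or the $f_l$, and $\sum\chi$ is bounded uniformly in $\theta_0$.
\end{lemma}
\begin{proof}
Arrange the variables in $q$ rows of lengths $m_l$. By the formula of Leonov and Shiryaev (1959), the cumulant is a sum over the partitions of the variables that connect all rows. Each term integrates $\prod_lf_l$ against one cumulant measure of $X$ for each block.

A cumulant measure is a finite sum of factorial cumulant measures placed on diagonals, and the latter have densities $\lambda^\otimes u_{\theta_0}$. By Assumption \ref{as:reg}(ii), its variation on a product of unit lattice cells is bounded by a translation invariant function of the cells, which is summable when any one cell is fixed. Given $z_l$, each variable in row $l$ has finitely many possible cells. Order the blocks so that the first meets row $1$ and each later block shares a row with an earlier one. Going through the blocks in reverse order, sum over the $z_l$, $l\ne1$, of the rows that first appear in the current block. Each step contributes a bounded factor.
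\end{proof}

Split (\ref{eq:U}) according to the unit cell that contains $t$. By Lemma \ref{le:cum}, the cumulants of order $q\ge2$ of $U(\theta)$ and of its first two derivatives are $O(N^{1-q})$, uniformly in $\theta$, $\theta_0$ and $\lambda$. Their centered moments of even order $q$ are thus $O(N^{-q/2})$. Morrey's inequality on $\Theta$, with $q>p$, gives
\begin{equation}\label{eq:unif}
\Ex Z+\Ex\sup_\Theta\|\nabla U-\nabla\Ex U\|\le CN^{-1/2},\qquad Z=\sup_\Theta\|U-\Ex U\|.
\end{equation}

\subsection{Proof of the rate}

Suppose that $\lambda$ oscillates by at most $\eps\le1$ on cubes of side $2R$. For a design of order $m$, (\ref{eq:mean}) shows that the corresponding component of $\Ex U(\theta)-\Ex U(\theta_0)$ is
\[
\Big(\frac1{|D_n^-|}\int_{D_n^-}\lambda(t)^m\,dt\Big)\langle g_{\theta_0}/g_\theta-1\rangle+O(\eps\|\theta-\theta_0\|).
\]
Since $\langle1\rangle=0$ and $\lambda\ge\lambda_-$, (\ref{eq:sep}) implies, for $\eps$ below a fixed constant,
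\begin{equation}\label{eq:lip}
\|\Ex U(\theta)-\Ex U(\theta_0)\|\ge c\|\theta-\theta_0\|.
\end{equation}
Because $\|U(\widehat\theta_n)\|\le\|U(\theta_0)\|$, the left side evaluated at $\theta=\widehat\theta_n$ is at most $2\|\Ex U(\theta_0)\|+2Z$. By (\ref{eq:bias}),
\begin{equation}\label{eq:basic}
\|\widehat\theta_n-\theta_0\|\le C(\eps^k+Z).
\end{equation}
On $\mathcal H_n(s)$ we may take $\eps=CN^{-s/d}$. Together with (\ref{eq:unif}), this proves (i). \hfill$\Box$

\subsection{Proof of the asymptotic normality}

Let $\Gamma_n=\nabla\Ex U(\theta_0)$ and $\Sigma_n=|D_n^-|\,\mathrm{var}\,U(\theta_0)$. Both are bounded, so it suffices to argue along subsequences on which they converge, say to $\Gamma$ and $\Sigma$. By (\ref{eq:lip}), $\Gamma$ has rank $p$.

We first show that $\Sigma$ is positive definite. Fix $a\ne0$, and let $m$ be the largest order of a design with nonzero coefficient in $a$. Let $\psi_a\ne0$ be the corresponding combination of the functions $\psi$ of order $m$. Given $Y_{\theta_0}$, the variable $|D_n^-|a^\top U(\theta_0)$ is a multilinear polynomial of degree at most $m$ in the retention indicators. These are independent, with variances bounded below. An $m$-set $S$ at distance more than $3R$ from the boundary has coefficient $m!\,\psi_a(S)/g_{\theta_0}(S)$. Expanding in centered indicators, we see that the conditional variance is at least $c$ times the sum of the squares of these coefficients. The expectation of this sum is at least $cN$. Hence $a^\top\Sigma a>0$.

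Since $ks>d/2$, (\ref{eq:bias}) gives $N^{1/2}\Ex U(\theta_0)\to0$. The cumulants of $N^{1/2}U(\theta_0)$ of order $q\ge3$ are $O(N^{1-q/2})$, so $N^{1/2}U(\theta_0)\to\mathcal N(0,\Sigma)$ in law. With probability tending to one, $\widehat\theta_n$ is interior, and then $\widehat\Gamma^\top U(\widehat\theta_n)=0$. By (i) and (\ref{eq:unif}), $\nabla U$ converges in probability to $\Gamma$, uniformly on the segment from $\theta_0$ to $\widehat\theta_n$. Therefore
\[
N^{1/2}(\widehat\theta_n-\theta_0)=-(\Gamma^\top\Gamma)^{-1}\Gamma^\top N^{1/2}U(\theta_0)+o_p(1).
\]

It remains to show that $\widehat\Sigma\to\Sigma$ in probability. Let $\bar T_P=T_P(\theta_0)-\Ex T_P(\theta_0)$. We have $\|\Ex T_P(\theta_0)\|\le C|P|N^{-ks/d}$ as in (\ref{eq:bias}), and $\Ex\sup_\Theta\|\nabla T_P\|^2\le C|P|^2$. Thus
\[
N^{-1}\sum_P\|T_P(\widehat\theta_n)-\bar T_P\|^2=O_p(|P|/N)=o_p(1),
\]
and we may replace $T_P(\widehat\theta_n)$ by $\bar T_P$. By Lemma \ref{le:cum}, the covariances between distinct cubes sum to $o(N)$, since the sides of the cubes diverge. So $|D_n^-|^{-1}\sum_P\bar T_P\bar T_P^\top$ has mean $\Sigma_n+o(1)$. In the variance of each entry, fourth cumulants contribute $O(N^{-1})$ and products of covariances contribute $O(|P|/N)$. This proves (ii). \hfill$\Box$

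\section{Proofs for the examples}

For a regular family, fix $\theta$ and put $\ell=\log(\|q_\theta\|_\infty/q_\theta)\ge0$. By (\ref{eq:regular}), $\|\nabla\log q_\theta\|\le C(1+\ell)$ and $\int e^{-(1-\beta)\ell}<\infty$.

\subsection{Proof of Proposition \ref{pr:ns}}\label{app:ns}

Part (i) of Assumption \ref{as:reg} follows from (\ref{eq:ns}) by dominated convergence, and the integral in (ii) equals $\kappa^{1-m}$. Let $\bar q\in L^1\cap L^\infty$ be the dominating function. For distinct $x,x'\in B$, both $u_\theta(B)$ and $\|\nabla u_\theta(B)\|$ are at most $C\int\bar q(x-y)\bar q(x'-y)\,dy$. This gives (iii).

Now let $B\subset[-R,R]^d$ be nonempty and $\Phi(y)=\sum_{x\in B}\ell(x-y)$. Let $\mu$ be the probability measure with density proportional to $e^{-\Phi}$. Differentiating (\ref{eq:ns}) gives $\|\nabla\log u_\theta(B)\|\le C|B|+C\int\Phi\,d\mu$. By Jensen's inequality,
\[
\beta\int\Phi\,d\mu\le\log\int e^{-(1-\beta)\Phi}-\log\int e^{-\Phi}\le C|B|.
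\]
For the last step, keep one term of $\Phi$ in the first integral, and restrict the second integral to the unit cube. So every term of (\ref{eq:gu}) is positive and has logarithmic derivative of norm at most $C|S|$. Hence $\|\nabla\log g_\theta(S)\|\le C|S|=O(j^d)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr:dpp}}\label{app:dpp}

The matrix $K_S=(K_\theta(x-y))_{x,y\in S}$ is positive definite because $q_\theta>0$, and (i) follows by dominated convergence. Bounding one factor of each cycle in (\ref{eq:dpp}) by one gives (ii). Each cycle has a step of length at least $\diam B/|B|$, so the Riemann--Lebesgue lemma gives (iii).

Let $S\subset j^{-1}\Z^d\cap[-R,R]^d$, let $\gamma$ be the smallest eigenvalue of $K_S$, and let $w_\omega=(e^{i\omega^\top x})_{x\in S}$. The measure $\mu(d\omega)=|S|^{-1}q_\theta(\omega)\,w_\omega^*K_S^{-1}w_\omega\,d\omega$ has total mass one and density at most $q_\theta/\gamma$. Moreover,
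\[
\nabla\log g_\theta(S)=\mathrm{tr}(K_S^{-1}\nabla K_S)=|S|\int\nabla\log q_\theta\,d\mu,\qquad
\beta\int\ell\,d\mu\le\log\int e^{\beta\ell}\,d\mu\le C+\log\frac1\gamma .
\]
We claim that $\gamma\ge j^{-Cj}$ for large $j$. Then $\|\nabla\log g_\theta(S)\|=O(j^{d+1}\log j)$, which is $o(j^{2d})$ for $d\ge2$.

To prove the claim, note that $K_S\succeq c\int_{[0,1]^d}w_\omega w_\omega^*\,d\omega$. We may enlarge $S$ to the whole grid. The integral is then a Kronecker power, so it suffices to take $d=1$. Its quadratic form at a vector $a$ is $\int_0^1|P(e^{i\omega/j})|^2\,d\omega$, where $P$ is a polynomial of degree at most $J=\lfloor2Rj\rfloor$ whose coefficient vector has norm $\|a\|$. For $0\le\omega\le1/(J+1)$, the nodes $z_l=\exp\{i(\omega+l/(J+1))/j\}$, $0\le l\le J$, are at least $cj^{-2}$ apart. Lagrange interpolation gives
\[
\|a\|\le\max_{|z|=1}|P(z)|\le(Cj^2)^J\sum_l|P(z_l)|.
\]
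Squaring and integrating over $\omega$ proves the claim. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr:lgcp}}\label{app:lgcp}

Let $\theta^*$ be the interior point, and let $\Xi$ be a centered Gaussian field with covariance $r$. By Kolmogorov's criterion and Fernique's theorem, its $s$-H\"older norm on a unit cube has Gaussian tails. By a union bound, its $s$-H\"older norm on $D_n$, including the supremum norm, is at most $C\sqrt{\log N}$ with probability tending to one. Put
\[
\lambda_*=(\lambda_-+\lambda_+)/2,\qquad\lambda'=\lambda_*\exp(\sqrt\delta\,\Xi-\delta/2).
\]
For small $c$, with probability tending to one, $\lambda'\in\mathcal H_n(s)$ if $\delta=cA^{-2s}/\log N$, and $\lambda'\in\mathcal O_n(\eps)$ if $\delta=c/\log N$.

The log-Gaussian Cox process with parameter $\theta^*$ and intensity $\lambda'$ is defined for every realization of $\lambda'$. Averaged over $\Xi$, its law is exactly that of the process with constant intensity $\lambda_*$ and parameter $\theta^{**}=\theta^*+(\delta,0,\dots,0)$. Under this common law, the probabilities of $\|\widetilde\theta-\theta^*\|\ge\delta/2$ and $\|\widetilde\theta-\theta^{**}\|\ge\delta/2$ sum to at least one. The maximal risk is therefore at least $(1/4-o(1))\delta$. \hfill$\Box$

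\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

We first change parameters by a bi-Lipschitz map. For the Thomas process, let $\theta=(a,\tau)$ with $e^{-a}=\kappa(2\pi\varsigma^2)^{d/2}$ and $\tau=1/(4\varsigma^2)$, and enlarge $\Theta$ to a rectangle. With $\bar x$ the centroid of $B$, (\ref{eq:ns}) becomes
\begin{equation}\label{eq:thomas}
u_\theta(B)=|B|^{-d/2}e^{a(|B|-1)}\exp\Big(-2\tau\sum_{x\in B}\|x-\bar x\|^2\Big).
\end{equation}
For the determinantal process, let $\theta=\tau=2/\rho^2$, so that $K_\theta(x)=e^{-\tau\|x\|^2/2}$. In both cases $u_\theta(B)$ is entire in $\theta$. Fix a bounded open neighborhood $\Theta^+\subset\C^p$ of $\Theta$ on which $\Re\tau\ge\tau_->0$.

\subsection{Cluster expansion}

We use the following result (Koteck\'y and Preiss (1986); Friedli and Velenik (2017), Chapter 5). Let $V$ be a finite set, and attach a weight $u_B\in\C$ to each $B\subset V$ with $|B|\ge2$. For $S\subset V$, let $g(S)$ be the sum of $\prod u_B$ over all families of disjoint such subsets of $S$. This agrees with (\ref{eq:gu}).

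For a nonempty multiset $\alpha$ of such subsets, let $\supp\alpha$ be the union of its members. Let $G_\alpha$ be the graph that joins two members, counted with multiplicity, when they intersect. Put $c_\alpha=\varphi(G_\alpha)/\alpha!$, where $\varphi(G)$ is the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of $G$, and put $c_\emptyset=0$. If
\begin{equation}\label{eq:KP}
\max_{x\in V}\sum_{B\ni x}|u_B|e^{|B|}\le1,
\end{equation}
then
\begin{equation}\label{eq:CE}
\log g(S)=\sum_{\supp\alpha\subset S}c_\alpha u^\alpha,\qquad
\max_{x\in V}\sum_{\supp\alpha\ni x}|c_\alpha u^\alpha|\le1 .
\end{equation}

\begin{lemma}\label{le:dec}
There is $c>0$ such that the following holds for all large $L$ and all $\theta\in\Theta^+$. If the points of $S$ are at least $L/2$ apart, then (\ref{eq:KP}) holds on $S$, and so $|\log g_\theta(S)|\le|S|$. If moreover $S=S_1\cup S_2$ with $\mathrm{dist}(S_1,S_2)\ge r>0$, then
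\[
|\log g_\theta(S)-\log g_\theta(S_1)-\log g_\theta(S_2)|\le|S|e^{-cr^2}.
\]
\end{lemma}
\begin{proof}
In both models,
\begin{equation}\label{eq:tree}
|u_\theta(B)|\le\sum_{\text{trees on }B}\ \prod_{\text{edges }xy}Ce^{-2c\|x-y\|^2}.
\end{equation}
For (\ref{eq:thomas}), use only the star centered at a point $x_0\in B$ nearest to $\bar x$, noting that $\|x-x_0\|\le2\|x-\bar x\|$. For (\ref{eq:dpp}), delete from each cycle the step that returns to a fixed vertex.

Multiply $u_\theta(B)$ by $e^{cr^2}$ whenever $B$ meets both $S_1$ and $S_2$. Every tree on such a set has an edge of length at least $r$, so the new weights satisfy (\ref{eq:tree}) with $c$ in place of $2c$. The quantity $\delta=\max_x\sum_{y\ne x}Ce^{-c\|x-y\|^2}$ tends to zero as $L\to\infty$, uniformly in $S$. By Cayley's formula, the sum in (\ref{eq:KP}) is at most $\sum_{j\ge1}e^{j+1}(j+1)^{j-1}\delta^j/j!\le1$, for both the old and the new weights.

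The difference to be bounded is the sum of $c_\alpha u^\alpha$ over those $\alpha$ whose support meets both $S_1$ and $S_2$. If $c_\alpha\ne0$, then $G_\alpha$ is connected, so some member of $\alpha$ meets both sets. Now apply (\ref{eq:CE}) to the new weights.
\end{proof}

\subsection{A lower bound along chains}

The next lemma shows that an alternating sum with exponentially many terms does not cancel.

\begin{lemma}\label{le:chain}
There are absolute constants $\eta_0,C$ with the following property. Let $V=\{1,\dots,m\}$, $m\ge2$, and $v_i=u_{\{i,i+1\}}$. Suppose that, for some $\eta\le\eta_0$, we have $0<|v_i|\le\eta$ for all $i$, and
\begin{equation}\label{eq:chainhyp}
|u_B|\le\prod_{i=\min B}^{\max B-1}\eta|v_i|\qquad\text{for every $B$ not of the form }\{i,i+1\}.
\end{equation}
Let $z_1,\dots,z_m$ have modulus at most $\eta\min_j|v_j|$. Then
\[
W:=\sum_\alpha c_\alpha u^\alpha\prod_{i\notin\supp\alpha}z_i=(-1)^me^{E}\prod_{i=1}^{m-1}v_i,\qquad|E|\le C\eta(m-1).
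\]
Here $E$ is real when the $u_B$ and $z_i$ are real, and it is holomorphic in any parameter on which they depend holomorphically.
\end{lemma}
\begin{proof}
Let $\zeta=1/100$ and $\eta_0\le\zeta$. The weights $\bar u_B=\zeta^{\diam B}$ dominate $|u_B|$. They satisfy (\ref{eq:KP}), since $\sum_{l\ge1}(l+1)2^{l-1}e^{l+1}\zeta^l\le1$. All series below therefore converge absolutely and uniformly.

\emph{Factorization.} Say that $B$ crosses the gap $i$ if $\min B\le i<\max B$. Call the gap $i$ a bridge of $\alpha$ if the only member of $\alpha$ crossing it is a single copy of $\{i,i+1\}$. The bridges cut $V$ into intervals $I$. Let $\alpha_I$ consist of the members of $\alpha$ contained in $I$. Let $\alpha_I^+$ be $\alpha_I$ together with the pairs $\{i,i+1\}$, at most two, that join $I$ to its neighbors.

The graph $G_\alpha$ is obtained by gluing the graphs $G_{\alpha_I^+}$ in a row, with consecutive graphs sharing one vertex. The function $\varphi$ is multiplicative under such gluing, so $c_\alpha=\prod_Ic_{\alpha_I^+}$. Conversely, a partition into intervals, together with a possibly empty multiset $\alpha_I$ without bridges on each interval, determines $\alpha$. Hence
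\begin{equation}\label{eq:renew}
W=\sum_{\text{interval partitions}}\ \prod_{\text{bridges }i}v_i\ \prod_IT_I,\qquad
T_I=\sum_{\alpha_I}c_{\alpha_I^+}u^{\alpha_I}\prod_{i\in I\setminus\supp\alpha_I^+}z_i .
\end{equation}
For singletons, $T_{\{1\}}=T_{\{m\}}=1$ and $T_{\{i\}}=-1$ for $1<i<m$.

\emph{Longer intervals.} Let $I$ have $l\ge1$ internal gaps, and consider a term of $T_I$ with $c_{\alpha_I^+}\ne0$. For each member $B$ of $\alpha_I$, distribute $|u_B|/\bar u_B$ over the gaps that $B$ crosses. The gap $i$ receives the factor $|v_i|/\zeta$ from a copy of $\{i,i+1\}$, and at most $\eta|v_i|/\zeta$ from any other member. All these factors are at most one.

Since $G_{\alpha_I^+}$ is connected, every internal gap within the convex hull of $\supp\alpha_I^+$ is crossed. As it is not a bridge, it receives at most $\eta|v_i|/\zeta^2$ in total. To an internal gap $i$ outside the hull, assign the factor $z$ of its endpoint farther from the hull. These endpoints are distinct and lie outside the support, and each such factor has modulus at most $\eta|v_i|$. The remaining factors $z$ have modulus at most one.

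Finally, $\sum_{\alpha_I}|c_{\alpha_I^+}|\bar u^{\alpha_I}\le\zeta^{-2}(l+1)$ by (\ref{eq:CE}), because $\supp\alpha_I^+$ meets $I$. Thus, for an absolute constant $C_0$,
\[
t_I:=T_I\Big/\Big(\prod_{\text{internal gaps }i}v_i\ \prod_{i\in I}T_{\{i\}}\Big)\qquad\text{satisfies}\qquad|t_I|\le(C_0\eta)^l .
\]
For singletons, $t_I=1$.

\emph{Renewal.} Let $F_j$ be the sum of $\prod_It_I$ over the interval partitions of $\{1,\dots,j\}$. By (\ref{eq:renew}), $W=(-1)^mF_m\prod_iv_i$. Also $F_0=F_1=1$ and
\[
F_j=F_{j-1}+\sum_{l=1}^{j-1}t_{\{j-l,\dots,j\}}F_{j-l-1}.
\]
Take $\eta_0\le1/(8C_0)$. If $|F_i/F_{i-1}|\ge1/2$ for all $i<j$, then
\[
|F_j/F_{j-1}-1|\le\sum_{l\ge1}(2C_0\eta)^l\le4C_0\eta\le1/2 .
\]
By induction this holds for all $j$. We set $E=\sum_{j=2}^m\log(F_j/F_{j-1})$, with principal logarithms.
\end{proof}

\subsection{Sensitivity and noise of the chain designs}

The \emph{chain design} of order $m$ and spacing $L$ has
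\[
Q_i=(i-1)Le_1+[0,1/L]^d\quad(2\le i\le m),\qquad h_i=2imL^2e_1\quad(1\le i\le m).
\]
For large $L$, every $x^\sigma$ is $L/2$-separated, and each shifted point is at distance at least $mL^2$ from all the others. We may take $R=3m^2L^2$. For the determinantal process, let $U_m$ be the statistic of this design. For the Thomas process, let $U_m$ be the pair of statistics with spacings $L$ and $2L$. Put $Z_m=\sup_\Theta\|U_m-\Ex U_m\|$.

\begin{lemma}\label{le:three}
There are constants $L$, $b\ge2$, $\eps_0$ and $n_0$ such that, for $n\ge n_0$, $\eps\le\eps_0$, $\lambda\in\mathcal O_n(\eps)$, $\theta_0\in\Theta$ and $2\le m\le\log N$:
\begin{itemize}
\item[(a)] $\|\Ex U_m(\theta_0)\|\le2\eps^m$;
\item[(b)] $\|\Ex U_m(\theta)-\Ex U_m(\theta_0)\|\ge b^{-m}\|\theta-\theta_0\|$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\le2b^{-m}$;
\item[(c)] $\Ex Z_m\le b^mN^{-1/2}$.
\end{itemize}
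\end{lemma}
\begin{proof}
For fixed $L$ we have $R=O((\log N)^2)$, so (a) follows from (\ref{eq:bias}) for large $n$.

\emph{Proof of (b).} Until $L$ is fixed, constants do not depend on $L$ or $m$. Let $x\in Q$, $\theta\in\Theta^+$ and $\tau'=\Re\tau$, and put $u_B=u_\theta(\{x_i:i\in B\})$. Since $\|x_i-x_j\|^2=(i-j)^2L^2+O(|i-j|)$, we have $|v_i|=e^{-\tau'L^2+O(1)}$. We claim that, whenever $l=\max B-\min B\ge2$,
\begin{equation}\label{eq:long}
|u_B|\le\exp\big(-\tfrac54\tau'lL^2+Cl\big).
\end{equation}
For the Thomas process, this follows from
\[
2\sum_{i\in B}\|x_i-\bar x\|^2\ge\|x_{\max B}-x_{\min B}\|^2\ge2lL^2-Cl .
\]
For the determinantal process, consider a cycle on $B$ whose steps have integer lengths $n_1,n_2,\dots$. Each of the $l$ gaps is crossed at least twice, and at most once by a step of length one. Summing the lengths of the crossing steps over the gaps gives $\sum_rn_r^2\ge3l$. The weight of the cycle therefore has modulus at most
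\[
e^{-\frac54\tau'lL^2}\prod_re^{-\tau'n_r^2L^2/12+Cn_r}.
\]
A cycle is determined by its signed steps, and $\sum_{j\ne0}e^{-\tau'j^2L^2/12+C|j|}\le1$ for large $L$. This proves (\ref{eq:long}). Hence the weights satisfy the hypotheses of Lemma \ref{le:chain} with $\eta=e^{-\tau_-L^2/5}$, for large $L$.

For $t\in D_n^-$, put $\lambda_i=\lambda(t+x_i)$ and $z_i=1-\lambda(t+x_i+h_i)/\lambda_i$. Then $|z_i|\le\eps/\lambda_-$, so the hypothesis on the $z_i$ holds once $\eps_0$ is small in terms of $L$. Removing the shifted points one at a time by Lemma \ref{le:dec}, we get
\[
\log g_\theta(x^\sigma)=\log g_\theta(\{x_i:\sigma_i=0\})+O(m^2e^{-cm^2L^4}).
\]
Insert (\ref{eq:CE}), multiply by $(-1)^{|\sigma|}\lambda^\otimes(t+x^\sigma)$, and sum over $\sigma$. For a given $\alpha$, we need $\sigma_i=0$ on $\supp\alpha$, and each other index contributes $\lambda_iz_i$. Thus, uniformly on $\Theta^+$,
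\begin{equation}\label{eq:link}
\sum_\sigma(-1)^{|\sigma|}\lambda^\otimes(t+x^\sigma)\log g_\theta(x^\sigma)=W\prod_i\lambda_i+O(C^me^{-cm^2L^4}).
\end{equation}
By Cauchy's estimates, (\ref{eq:link}) may be differentiated at $\theta_0$ with an error of the same form, and $\nabla E=O(\eta(m-1))$ there.

At $\theta_0$, Lemma \ref{le:chain} shows that $W$ is real, that its sign does not depend on $(t,x)$, and that $|W|\prod_i\lambda_i\ge e^{-CmL^2}$. For the Thomas process, $\nabla\log v_i=(1,-L^2+O(1))$, so
\[
\nabla W=(m-1)\,W\,\big(1+O(\eta),\,-L^2+O(1)\big).
\]
By (\ref{eq:mean}), the gradient of $\Ex U$ at $\theta_0$ is minus the average over $(t,x)$ of the gradient of (\ref{eq:link}). Since the sign of $W$ is constant, this gradient equals
\[
\gamma\,\big(1+o(1),\,-L^2+O(1)\big)\qquad\text{for some real $\gamma$ with }|\gamma|\ge e^{-CmL^2}.
\]
Here $o(1)\to0$ as $L\to\infty$ uniformly in $m\ge2$, because $C^me^{CmL^2-cm^2L^4}$ does so. The vectors in parentheses for the spacings $L$ and $2L$ have determinant $-3L^2(1+o(1))$. For the determinantal process only the second coordinate is present, and one spacing suffices.

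Now fix a large $L$, and let constants depend on it. The smallest singular value of $\nabla\Ex U_m(\theta_0)$ is at least $C^{-m}$. By Lemma \ref{le:dec} and (\ref{eq:mean}), $\Ex U_m$ is holomorphic and bounded by $C^m$ on $\Theta^+$. Its second derivatives on $\Theta$ are thus at most $C^m$. Taylor's formula gives (b) for large $b$.

\emph{Proof of (c).} Fix one design, one $\sigma$, and $\theta\in\Theta^+$. For $z\in\Z^d$, let $\xi_z$ be the part of the inner sum of (\ref{eq:U}) with $t\in z+[0,1)^d$. Then $|\xi_z|\le e^m\prod_iN_i$, where the $N_i$ count the points of $X$ in $m$ cubes of side two that are at least $L/2$ apart. Writing $N_i^2=N_i(N_i-1)+N_i$, we obtain $\Ex|\xi_z|^2\le C^m\sup_Sg_{\theta_0}(S)$, where $S$ has one or two points in each cube.

For the determinantal process, $g_{\theta_0}\le1$ by Hadamard's inequality. For the Thomas process, the bound by stars in (\ref{eq:tree}) gives
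\[
\log g_{\theta_0}(S)\le\sum_{B\subset S,\ |B|\ge2}u_{\theta_0}(B)\le\sum_{x\in S}\prod_{y\in S\setminus\{x\}}\big(1+Ce^{-2c\|x-y\|^2}\big)\le Cm .
\]
So $|\mathrm{cov}(\xi_z,\xi_{z'})|\le C^m$ for all $z,z'$.

If $\|z-z'\|\ge10\sqrt d\,R$, then tuples $S$ and $S'$ counted by $\xi_z$ and $\xi_{z'}$ are at distance at least $\|z-z'\|/2$. The covariance is then an integral of $g_{\theta_0}(S\cup S')-g_{\theta_0}(S)g_{\theta_0}(S')$ against a weight of total variation at most $C^m$. By Lemma \ref{le:dec}, it is at most $C^me^{-c\|z-z'\|^2}$ in modulus.

Sum over $z,z'$, and note that $|Q|^{-1}$, $R^d$ and the number of $\sigma$ are all at most $C^m$. This gives $\Ex\|U_m(\theta)-\Ex U_m(\theta)\|^2\le C^m/N$ on $\Theta^+$. A holomorphic function $f$ satisfies $\sup_\Theta|f|^2\le C\int_{\Theta^+}|f|^2$, and (c) follows.
\end{proof}

\subsection{Construction of the estimator}

Both models satisfy Assumptions \ref{as:reg} and \ref{as:id} for every $d$. Let $\widehat\theta^{(1)}$ be the estimator (\ref{eq:est}) with $k=2$, and let $Z_1$ be the variable $Z$ in (\ref{eq:unif}). For $m\ge2$, let
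\[
\widehat\theta^{(m)}\in\arg\min\big\{\|U_m(\theta)\|:\ \theta\in\Theta,\ \|\theta-\widehat\theta^{(m-1)}\|\le b^{-m}\big\}.
\]
We set $\widehat\theta_{n,\eps}=\widehat\theta^{(M)}$ with $M=\max\{2,\lceil\log N/(2\log(1/\eps))\rceil\}$. For small $\eps_0$ and large $n_0$, we have $M\le\log N$.

Suppose that $2\le m\le M$ and $\|\widehat\theta^{(m-1)}-\theta_0\|\le b^{-m}$. Then $\theta_0$ is a competitor in the $m$th minimization, and $\|\widehat\theta^{(m)}-\theta_0\|\le2b^{-m}$. As in the proof of (\ref{eq:basic}), parts (a) and (b) of Lemma \ref{le:three} give
\begin{equation}\label{eq:step}
\|\widehat\theta^{(m)}-\theta_0\|\le2b^m(2\eps^m+Z_m).
\end{equation}
Lemma \ref{le:three} remains true when $b$ is increased. By (\ref{eq:basic}) and (\ref{eq:unif}), we may therefore choose $b$ so that (\ref{eq:step}) and part (c) also hold for $m=1$, with no condition on a previous estimate.

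Take $\eps_0\le b^{-3}/8$, and let $\Omega$ be the event that $Z_m\le b^{-2m-1}/4$ for all $m\le M$. On $\Omega$, the right side of (\ref{eq:step}) is at most $b^{-m-1}$. By induction, (\ref{eq:step}) then holds for all $m\le M$. By part (c) and Markov's inequality, $P(\Omega^c)\le Cb^{3M}N^{-1/2}$. Since $\Theta$ is bounded and $\eps^M\le N^{-1/2}$,
\[
\Ex\|\widehat\theta^{(M)}-\theta_0\|\le2b^M(2\eps^M+\Ex Z_M)+CP(\Omega^c)\le Cb^{3M}N^{-1/2}.
\]
Finally, $b^{3M}\le b^6N^{3\log b/(2\log(1/\eps))}$. This proves the theorem. \hfill$\Box$

\end{document}
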